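# Sharp coupling thresholds for chaos and multistability in Dale networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold-linear network obeying Dale's law has a unique, globally stable fixed point when its synaptic matrix satisfies $\|W\|_F<1$. We determine how far this weak coupling regime can be extended, for networks of $n$ neurons with no self-connections and with all principal submatrices of $I-W$ nonsingular. A known area-contraction argument, adapted to this setting, shows that bounded trajectories converge if $\|W\|_F^2<2+4/(n-2)$. We prove that this is nearly optimal. For every $n\ge15$ there is an open set of Dale networks with one inhibitory neuron and $\|W\|_F^2<2+4/(n-14)$ that have a topological horseshoe. Oscillations and chaos therefore have the same asymptotic threshold, $\|W\|_F=\sqrt2$. We also prove that, for integers $3\le N\le n-3$, the largest number of stable fixed points at a single input, subject to $\|W\|_F^2\le1+1/(N-1)$, lies between $2^{n-N-3}$ and $6N^22^{n-N}$.

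**Keywords.** Dale's law, threshold-linear networks, weak coupling, horseshoe, multistability

## 1. Introduction

We ask how much synaptic coupling a threshold-linear network obeying Dale's law needs before it can behave in a complicated way. Milićević and Itskov [8] measure coupling by the Frobenius norm of the synaptic matrix $W$, and call a network *weakly coupled* if $\|W\|_F<1$. They show that a nondegenerate weakly coupled network responds to each input with a unique, globally stable fixed point, and that its stable code can be read off from its connectivity [8, Theorem 3.5].

Several sufficient conditions for simple dynamics are known. The stability statement in [8] rests on the criteria of Nozari and Cortés [10]. A weaker conclusion holds in a larger range, by the theory of area-contracting flows due to Smith [14] and Li and Muldowney [7]. Using this theory, Ofir, Ovseevich and Margaliot [11, Theorem 2] showed that, for $C^1$ transfer functions of slope at most one, bounded trajectories converge whenever the two largest squared singular values of $W$ sum to less than $2$. This covers $\|W\|_F<\sqrt2$.

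In the other direction, chaos has been observed numerically in strongly coupled competitive networks [9]. It is also predicted by mean-field theory in random networks [6], where $\|W\|_F^2$ grows with the number of neurons. The number of stable fixed points of a nondegenerate competitive network is at most $2^{n-1}$ [2]. Avram [1] obtains arbitrary multistability above a sharp threshold in a different model, by varying the response function. We know of no earlier result that locates the least coupling compatible with chaos, or that gives matching bounds on the number of fixed points in terms of the coupling.

Here we do both. A self-sustaining direction of activity costs about one unit of $\|W\|_F^2$, and a flow needs three dimensions to be chaotic. One might therefore expect chaos to begin at $\|W\|_F^2=3$. We show that the threshold tends to $2$ as $n\to\infty$, and we find its first finite-size correction. We also show that, at $\|W\|_F^2=1+\varepsilon$ with $\varepsilon$ small and $n\ge1/\varepsilon+5$, the largest number of stable fixed points is $2^{\,n-1/\varepsilon+O(\log(1/\varepsilon))}$.

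Section 2 fixes the model, Section 3 states the results, and Section 4 discusses their scope. The proofs are in Section 5. Appendix A contains the convergence argument for the nonsmooth transfer function.

## 2. Preliminaries: Dale networks and horseshoes

The firing rates of $n\ge3$ neurons obey

$$\dot x=F(x):=-x+[Wx+b]_+, \tag{1}$$

where $[y]_+=\max(0,y)$ is applied coordinatewise. We call $(Wx+b)_i$ the *total input* of neuron $i$. A *Dale matrix* has zero diagonal, and each of its columns is either nonnegative (an excitatory neuron) or nonpositive (an inhibitory neuron). As in [8], we impose a generic condition.

**Ground Assumption.** Every principal submatrix $(I-W)_\sigma$ is nonsingular.

A *Dale network* is a pair $(W,b)$, where $W$ is a Dale matrix satisfying the Ground Assumption and $b\ge0$. It has at most one fixed point with each support.

The field $F$ is globally Lipschitz, and we consider its flow $\phi_t$ on all of $\mathbb R^n$. A trajectory that is bounded for all $t\in\mathbb R$ is nonnegative, because it satisfies $x(t)=\int_{-\infty}^te^{t'-t}[Wx(t')+b]_+\,dt'$.

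**Definition 2.1.** A network has a (topological) *horseshoe* if there is a compact convex body $B$ in a hyperplane, transverse to the flow, with the following properties.

1. The first return map $P$ is defined and continuous on $B$, and $P(B)\subset\operatorname{int}B$.
2. There are disjoint compact sets $K_0,K_1\subset B$ such that every sequence $a\in\{0,1\}^{\mathbb Z}$ is realized by an orbit $(x^k)$ of $P$ with $x^k\in K_{a_k}$. If $a$ is periodic, the orbit can be chosen periodic.

By the first property, an open set of initial conditions gives bounded trajectories that never settle. By the second, $P$ has a compact invariant set that factors onto the full shift on two symbols. The flow then has infinitely many periodic orbits, and a compact invariant set of positive topological entropy.

## 3. The main results

### 3.1. Coupling strengths that force convergence

We begin with the bounds that our examples are to be measured against.

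**Proposition 3.1.** *Let $(W,b)$ be a Dale network on $n$ neurons.*

1. *If $\|W\|_F^2<1+\frac1{n-1}$, there is a unique fixed point, and it is globally exponentially stable.*
2. *If $\|W\|_F^2<2+\frac4{n-2}$, every forward bounded trajectory converges to a fixed point.*

These are the standard criteria for contraction of lengths and of areas, with a small gain from the zero diagonal. We do not count them among the new results. We prove them in Appendix A because [7, 11, 14] assume a $C^1$ vector field.

The first bound is exact. If all off-diagonal weights equal some $w>1/(n-1)$ and $b>0$, then summing the fixed point equations shows that there is no fixed point.

### 3.2. Chaos and oscillations have the same asymptotic threshold

Our main result is that convergence fails, in a strong sense, just above the second bound.

**Theorem 3.2.** *For every $n\ge15$ there is a Dale network $(W,b)$ on $n$ neurons, exactly one of them inhibitory, that has a horseshoe and satisfies*

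$$\|W\|_F^2<2+\frac4{n-14}.$$

*Every sufficiently close pair $(W',b')$, with $W'$ having zero diagonal, is also a Dale network with these properties.*

One inhibitory neuron is the least possible, since without inhibition (1) is linear on the nonnegative orthant. Combining the theorem with Proposition 3.1 gives the following.

**Corollary 3.3.** *Let $o_n$ be the infimum of $\|W\|_F^2$ over Dale networks on $n$ neurons with a nonconstant periodic trajectory. Let $\chi_n$ be the infimum over those with a horseshoe. For $n\ge15$,*

$$2+\frac4{n-2}\le o_n\le\chi_n\le2+\frac4{n-14}.$$

*In particular, both thresholds equal $2+4/n+O(n^{-2})$.*

The network of Theorem 3.2 behaves like a bouncing ball. Two excitatory populations, tuned to act as integrators in the manner of [13], hold its height and its velocity. They account for almost all of $\|W\|_F^2$.

In a fast impact the height population is switched off. Its rate then decays at the same speed as the rates of the remaining, very weakly coupled neurons. This resonance makes the rebound velocity a nonmonotone function of the impact velocity. The resulting fold is exponentially small, but a long flight under a weak velocity-dependent force stretches it into a horseshoe. A twist followed by strong expansion also underlies the horseshoes near inclination-flip orbits [5]. The task here is to produce both effects at an arbitrarily small cost in norm.

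### 3.3. The number of fixed points just beyond weak coupling

Between the two bounds of Proposition 3.1, bounded trajectories still converge, but they can have very many limits.

**Theorem 3.4.** *Let $N$ be an integer with $3\le N\le n-3$. Consider Dale networks on $n$ neurons with*

$$\|W\|_F^2\le1+\frac1{N-1}.$$

1. *Every such network has at most $6N^22^{n-N}$ fixed points.*
2. *Some such network has at least $2^{n-N-3}$ asymptotically stable fixed points.*

Thus, at any fixed coupling above $1$ and for all large $n$, a fixed positive fraction of the $2^n$ possible supports can carry stable fixed points at a single input. The theorem determines the largest such fraction up to a factor $O(N^2)$.

## 4. Discussion

The constant $1$ in the weak coupling theorem of [8] cannot be raised uniformly in $n$, and Theorem 3.4 measures how quickly uniqueness can fail above it. The weaker conclusion that bounded activity settles survives up to $\|W\|_F=\sqrt2$. Above this value, large networks admit no intermediate range in which oscillations are possible but horseshoes are not.

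It is shown in [8, Theorem 3.1] that a single inhibitory neuron suffices to reproduce the combinatorial code of any Dale network. By Theorem 3.2, a single inhibitory neuron also suffices for chaos at nearly the least possible coupling.

These are extremal statements. Our examples use widely separated weights and time scales, and we do not estimate the size of the open set in Theorem 3.2. The horseshoe lies in a trapping region, but we do not prove that it is hyperbolic or that typical trajectories in the region are chaotic. Theorem 3.4 counts fixed points, which in our example are distinguished by their inhibitory supports.

Two questions remain open. Does the threshold stay at $\sqrt2$ if chaos is required for a set of initial conditions of positive measure? Can the factor $N^2$ in Theorem 3.4 be removed?

## 5. Proofs

### 5.1. Necessary results on return maps and circuits

We detect horseshoes by a covering argument of the kind developed in [4].

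Let $\Sigma$ be a hyperplane with affine coordinates $(V,\xi)$, where $V\in\mathbb R$. Let $V_0<V_1<\dots<V_4$, and let $S$ be a compact convex body. We call $B=[V_0,V_4]\times S$ a *folded box* if the following hold.

- The flow is transverse to $B$. The next two intersections with $\Sigma$ of each trajectory from $B$ exist and are transverse. The second, $P=(P_V,P_\xi)$, lies in $\operatorname{int}B$.
- $P_V<V_1$ on the slices $V=V_1$ and $V=V_3$, and $P_V>V_3$ on the slice $V=V_2$.

By transversality and compactness, $P$ is continuous and the return time is bounded. Moreover, both conditions persist under a uniformly small change of a Lipschitz vector field near the compact set swept out by these trajectories. Indeed, the trajectories then change little in the $C^1$ norm.

**Lemma 5.1.** *A flow with a folded box has a horseshoe.*

*Proof.* Put $I_0=[V_1,V_2]$, $I_1=[V_2,V_3]$, and $K_a=\{x\in I_a\times S: V_1\le P_V(x)\le V_3\}$. The sets $K_0,K_1$ are compact and disjoint.

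Let $(a_k)$ have period $m$, and let $\pi_k$ be the nearest-point map from $\mathbb R$ onto $I_{a_k}$. Define a self-map of $\prod_{k\in\mathbb Z/m}(I_{a_k}\times S)$ by

$$V^k\mapsto\pi_k\Big(V^k-(-1)^{a_k}\big(P_V(V^k,\xi^k)-V^{k+1}\big)\Big),\qquad \xi^k\mapsto P_\xi(V^{k-1},\xi^{k-1}).$$

It has a fixed point by Brouwer's theorem. The slice inequalities move each endpoint of $I_{a_k}$ strictly toward the other one, so at the fixed point every $V^k$ is interior. Hence $P(V^k,\xi^k)=(V^{k+1},\xi^{k+1})$ for all $k$. Arbitrary sequences are obtained as limits of periodic ones, by compactness. ∎

It is convenient to build examples first with fewer restrictions. A *circuit* is a system (1) with matrix $M$ and an input of arbitrary sign. Its columns obey Dale's sign rule, but its first $k$ neurons, which are excitatory, may have self-connections $M_{aa}\ge0$. The Ground Assumption is not required. A fixed point is a *regular sink* if no total input vanishes there and all eigenvalues of the Jacobian have negative real part.

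**Lemma 5.2.** *Suppose that a circuit on $m$ neurons has a folded box, or has $L$ regular sinks. Suppose that some inhibitory neuron has positive total input along all trajectories from the box until their return, or at all these sinks, respectively. Let $N_1,\dots,N_k\ge2$ and $\varepsilon>0$.*

*Then there is a Dale network on $m-k+\sum_aN_a$ neurons that has a folded box, or $L$ regular sinks, respectively. It has the same number of inhibitory neurons, all its off-diagonal weights are nonzero, $b>0$, and*

$$\|W\|_F^2<\|M\|_F^2+\sum_{a\le k}\frac{M_{aa}^2}{N_a-1}+\varepsilon.$$

*Proof.* Put $N_a=1$ for $a>k$, and replace neuron $a$ by a group of $N_a$ neurons. Distinct neurons in group $a$ are joined by the weight $M_{aa}/(N_a-1)$. The weights from group $a'$ to group $a\ne a'$ are $M_{aa'}/\sqrt{N_aN_{a'}}$. The external inputs to group $a$ are those of the circuit divided by $\sqrt{N_a}$. This gives a Dale matrix of squared norm $\|M\|_F^2+\sum_{a\le k}M_{aa}^2/(N_a-1)$.

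Put $\bar x_a=N_a^{-1/2}\sum_{i\in a}x_i$. The subspace on which each group has equal rates is invariant, and on it $\bar x$ obeys the circuit equations. For $i\ne j$ in group $a$,

$$\frac{d}{dt}(x_i-x_j)=-\Big(1+\frac{d(t)M_{aa}}{N_a-1}\Big)(x_i-x_j),\qquad d(t)\in[0,1].$$

So the largest difference $\nu(x)$ within a group decays at least as fast as $e^{-t}$. Regular sinks therefore lift to regular sinks. A folded box $B$ lifts to the folded box $\{\bar x\in B,\ \nu(x)\le\rho\}$ for small $\rho>0$, by continuity and this decay.

Next, perturb the off-diagonal weights so that they become nonzero, with the proper signs, and the Ground Assumption holds. This is possible because each $\det(I-W)_\sigma$ is a nonzero polynomial in these weights. A small perturbation preserves the folded box or the regular sinks, as well as the positivity of the total input of the distinguished inhibitory neuron $j$.

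Finally, replace $b$ by $b+C(e_j-We_j)$, where $e_j$ is the $j$th basis vector. For large $C$ this vector is positive, since $W_{ij}<0$ for $i\ne j$. Under the translation $x\mapsto x+Ce_j$, the total input of neuron $j$ increases by $C$ and all other total inputs are unchanged. Hence the translation conjugates the two flows wherever the original total input of neuron $j$ is positive. ∎

### 5.2. Proof of Theorem 3.2

We use twelve variables $z,y,u,w,h_1,\dots,h_8$, and write $f=u-w$:

$$\begin{aligned}
\dot z&=-z+[z+y+(\omega^2+\tau)f]_+,\\
\dot y&=\omega^2f+\eta\textstyle\sum_ja_jh_j,\\
\dot u&=-u+[z-1]_+,\\
\dot w&=-w+z-1+\eta\omega^{-2}\big(1+\textstyle\sum_jc_jh_j\big),\\
\dot h_j&=-h_j+[y-\mu_j]_+.
\end{aligned}\tag{2}$$

The parameters are chosen in the following order: $\omega\in(0,1)$, then $\tau\in(0,\omega^2)$, then $a_j,c_j,\mu_j\ge0$, and finally a small $\eta>0$.

Put $v=y+\omega^2f$ and $s=v+\tau f$. Then

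$$\begin{aligned}
\dot z&=\max(s,-z),\\
\dot f&=-f+[1-z]_+-\eta\omega^{-2}\big(1+\textstyle\sum_jc_jh_j\big),\\
\dot v&=\omega^2[1-z]_+-\eta\big(1+\textstyle\sum_j(c_j-a_j)h_j\big).
\end{aligned}\tag{3}$$

For $\eta=0$ the variables $(z,v,f)$ form a closed system, in which

$$\dot s=-s+v+(\omega^2+\tau)[1-z]_+. \tag{4}$$

We first show that this system has a nonmonotone bounce.

**Lemma 5.3.** *For each $\omega\in(0,1)$ there are $\tau\in(0,\omega^2)$ and $1<V_0<\dots<V_4$ with the following property. Let $\eta=0$ and $V\in[V_0,V_4]$. The solution starting at $(z,v,f)=(1,-V,0)$ enters $\{z<1\}$ and first returns to $z=1$ with $s>0$ and $v=\beta(V)$. The function $\beta$ is continuous, takes values in $(\omega/2,2\omega)$, and satisfies*

$$\beta(V_2)>\max\{\beta(V_1),\beta(V_3)\}.$$

*Proof.* Put $q=z+s$ and $p=v+\omega^2(1-z)$. While $z\le1$, equations (3) and (4) give

$$\dot q=[-q]_++p+\tau(1-z),\qquad \dot p=\omega^2(1-[q]_+),\qquad \dot z=-z+[q]_+. \tag{5}$$

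We study (5) for $0\le\tau<\omega^2$, with initial point $(q,p,z)=(1-V,-V,1)$ and $V>1$.

*The silent phase.* Put $T=(V-\tau)/\omega^2$ and $A=1+\omega^2-\tau$. As long as $q\le0$, the solution is

$$q=\omega^2(t-T-1)+(A-\tau t)e^{-t},\qquad p=\omega^2(t-T)-\tau,\qquad z=e^{-t}.$$

We have $q(0)<0$, and $\dot q+q=\omega^2(t-T)-\tau e^{-t}\le0$ on $[0,T]$. So $q<0$ on this whole interval. At time $T$ the state is

$$Y_\tau+e^{-T}(A-\tau T,\,0,\,1),\qquad Y_\tau=(-\omega^2,-\tau,0). \tag{6}$$

*A reference trajectory.* Take $\tau=0$ and start at $Y_0$. After one unit of time the solution crosses $q=0$ transversally, at $(0,\omega^2,0)$. Measuring time from that crossing, it continues as

$$q=1-\cos\omega t+\omega\sin\omega t,\qquad p=\omega\sin\omega t+\omega^2\cos\omega t,\qquad z=1-\cos\omega t.$$

It stays in $\{q>0\}$ and first reaches $z=1$ at $t_*=\pi/(2\omega)$, with $\dot z=v=\omega$.

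Both crossings are transverse, and the flow is affine on each side of $q=0$. Hence the value $\Phi(\tau,Y)$ of $v$ at the first arrival at $z=1$ is a smooth function near $(0,Y_0)$, with $\Phi(0,Y_0)=\omega$.

*The derivative of $\Phi$.* Keep $\tau=0$ and perturb $Y_0$ in the direction $(\alpha,0,\gamma)$. In the first unit of time the variation is multiplied by $e^{-1}$. It has no jump at $q=0$, because the vector field is continuous. Afterwards,

$$e\,\delta q=\alpha\cos\omega t,\qquad e\,\delta p=-\alpha\omega\sin\omega t,\qquad e\,\delta z=\gamma e^{-t}+\alpha\,\frac{\cos\omega t+\omega\sin\omega t-e^{-t}}{1+\omega^2}.$$

Since $\dot v=0$ at $z=1$, the change in the arrival time does not contribute to the derivative of $\Phi$. That derivative is therefore $\delta p+\omega^2\delta z$ at $t_*$. With $E=e^{-t_*}$, we obtain at $(0,Y_0)$

$$e\,\partial_q\Phi=-\frac{\omega+\omega^2E}{1+\omega^2},\qquad e\,\partial_z\Phi=\omega^2E.$$

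In particular,

$$\partial_q\Phi<0,\qquad (1+\omega^2)\,\partial_q\Phi+\partial_z\Phi=-\omega/e. \tag{7}$$

*The fold.* Choose a neighborhood of $(0,Y_0)$ on which $\Phi$ is smooth, $\omega/2<\Phi<2\omega$, $\partial_q\Phi<0$, and $\dot z>0$ on arrival. Choose $\tau_0\in(0,\omega^2)$ and $T_0>\omega^{-2}$ so that, for all $0\le\tau\le\tau_0$ and $T\ge T_0$, both $Y_\tau$ and the point (6), paired with $\tau$, lie in this neighborhood. Define

$$D_\tau(T)=\Phi\big(\tau,\,Y_\tau+e^{-T}(A-\tau T,0,1)\big)-\Phi(\tau,Y_\tau).$$

By (7), $D_0(T)=-\omega e^{-T-1}+O(e^{-2T})$. Fix $T_1>T_0$ with $D_0(T_1)<0$. By continuity, we can then fix $\tau\in(0,\tau_0)$ with $D_\tau(T_1)<0$. For this $\tau$,

$$D_\tau(T)=-\tau Te^{-T}\,\partial_q\Phi(\tau,Y_\tau)+O(e^{-T})\qquad(T\to\infty).$$

This is eventually positive and tends to zero. So there are $T_3>T_2>T_1$ with $D_\tau(T_2)>0$ and $D_\tau(T_3)<D_\tau(T_2)$. Put $T_4=T_3+1$ and $V_k=\omega^2T_k+\tau$. ∎

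We now choose the force that acts during the flight. Put $\beta_-=\max\{\beta(V_1),\beta(V_3)\}$ and $\beta_+=\beta(V_2)$, so that $\omega/2<\beta_-<\beta_+<2\omega$. For a positive function $g$ with $g=1$ on $(-\infty,0]$, define the increasing function

$$R(v)=\Big(2\int_0^v\frac{r\,dr}{g(r)}\Big)^{1/2},\qquad v\ge0.$$

Let $g$ first be a step function with jumps at $0,\omega/2,\beta_-,\beta_+$. Its four free values can be chosen to give $R$ any four increasing positive values at $\omega/2,\beta_-,\beta_+,2\omega$. We may therefore arrange that

$$V_0<R(\omega/2)<R(\beta_-)<V_1,\qquad V_3<R(\beta_+)<R(2\omega)<V_4. \tag{8}$$

Replace each jump by a short linear ramp to its right. The strict inequalities (8) persist. Now $g$ is Lipschitz, lies between two positive constants, and has the form

$$g(r)=1+\sum_{j=1}^8(c_j-a_j)[r-\mu_j]_+,\qquad a_j,c_j,\mu_j\ge0.$$

This fixes all parameters in (2) except $\eta$.

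Let $Z=V_4+1$ and $\Sigma=\{z=Z\}$. Let $X(V)\in\Sigma$ be the point with

$$y=-V,\qquad u=w=Z-1+V,\qquad h=0.$$

**Lemma 5.4.** *Let $K\subset\Sigma$ be a compact set on which $s>0$ and $\omega/2\le v\le2\omega$. For small $\eta>0$, the trajectory from each $x\in K$ returns to $\Sigma$, and its first return is transverse. As $\eta\to0$, the return point converges to $X(R(v(x)))$, uniformly on $K$.*

*Proof.* Modify (2) by replacing its first equation with $\dot z=s$, and $[z-1]_+$ with $z-1$. The two systems agree while $z\ge Z$ and $s\ge-Z$. In the modified system, the terms $[1-z]_+$ disappear from (3). We work with it on $0\le t\le L/\eta$, for any fixed $L$. All constants below are uniform on $K$ and independent of $\eta$.

Let $m_v,m_f,m_h$ be the running maxima of $|v|,|f|,|h|$. The equations give

$$m_h\le C(1+m_v+m_f),\qquad m_f\le C+C\eta(1+m_h),\qquad |\dot v|\le C\eta(1+m_h).$$

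For small $\eta$, the first two inequalities give $m_f+m_h\le C(1+m_v)$. The third and Gronwall's inequality then bound all three maxima.

It follows that $f$ and $\dot y$ are $O(e^{-t}+\eta)$. The difference $d_j=h_j-[y-\mu_j]_+$ satisfies $\dot d_j=-d_j+O(|\dot y|)$ almost everywhere, so $d_j=O((1+t)e^{-t}+\eta)$. Therefore

$$\dot v=-\eta g(v)+O\big(\eta(1+t)e^{-t}+\eta^2\big),\qquad \dot z=v+O(e^{-t}+\eta).$$

Pass to the slow time $t'=\eta t$ and put $\zeta=\eta(z-Z)$. By Gronwall's inequality, $(\zeta,v)$ stays within $O(\eta)$, for $t'\le L$, of the solution of

$$\frac{d\zeta}{dt'}=v,\qquad\frac{dv}{dt'}=-g(v),\qquad(\zeta,v)(0)=(0,v(x)).$$

This limiting solution conserves $\zeta+\int_0^v r\,dr/g(r)$, and $\zeta$ is strictly concave. So $\zeta$ is positive until it returns to zero, which it does with velocity $-R(v(x))$. These return times are bounded on $K$, and we take $L$ larger than all of them.

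There is a fixed $t_0'>0$ such that $v\ge\omega/4$ for $t'\le t_0'$. Since $\dot s=-s+v+O(\eta)$ and $s(0)>0$, we have $s>0$ on this interval, so there is no early return. For $t'\ge t_0'$ we have $s=v+o(1)$. Hence the first return occurs at a slow time within $o(1)$ of the limiting one, and it is transverse. Up to that time, $s\ge-R(2\omega)-o(1)>-Z$. Thus the modified trajectory is a trajectory of (2).

At the return, $f\to0$, $y\to-R(v(x))$, and $h\to0$, because $\mu_j\ge0$. Finally,

$$\frac{d}{dt}(u-z+1)=-(u-z+1)-s.$$

Here $s$ is bounded, and it tends to $-R(v(x))$ on every time interval of fixed length ending at the return. So $u-z+1\to R(v(x))$. ∎

*Proof of Theorem 3.2.* On $\Sigma$ use the coordinates

$$V=-y,\qquad\xi=\big(u-Z+1-V,\ w-Z+1-V,\ h\big).$$

Thus $X(V)$ has $\xi=0$. Let $B=[V_0,V_4]\times\{|\xi|\le\rho\}$.

*A folded box.* Take $\eta=0$ and start at $X(V)$. Then $f=0$, $v=-V$, and $\dot z=-\min(V,z)<0$ until $z=1$. By Lemma 5.3, the trajectory comes back to $z=1$ with $s>0$ and $v=\beta(V)$. By (3) and (4), $v$ then stays constant and $s$ relaxes monotonically to $v$. So the trajectory reaches $\Sigma$ transversally, with $v=\beta(V)$.

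By continuity, for small $\rho$ and $\eta$, all trajectories from $B$ next meet $\Sigma$ transversally, within a fixed compact set $K$ as in Lemma 5.4. Their value of $v$ there is uniformly as close to $\beta(V)$ as we wish.

Fix such a $\rho$, small enough in terms of the margins in (8), and let $\eta\to0$. By Lemma 5.4, the following intersection with $\Sigma$ has $\xi$ uniformly tending to $0$. Its $V$-coordinate is uniformly close to $R(\beta(V))$. By (8), $B$ is a folded box for all small $\eta>0$.

*The norm.* Put $\theta=\omega^{2/3}$ and

$$x_1=z,\quad x_2=\frac{y+C}{\theta},\quad x_3=\theta u,\quad x_4=\theta(w+C),\quad x_{4+j}=\sqrt\eta\,h_j.$$

In these variables, (2) has the form (1), except that the total inputs of neurons $2$ and $4$ are not rectified. These inputs equal $(y+\dot y+C)/\theta$ and $\theta(w+\dot w+C)$. For large $C$ they are positive near all trajectories from $B$, so rectifying them changes nothing there.

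We obtain a circuit whose weights do not depend on $C$. They are

$$M_{11}=M_{22}=1,\qquad M_{12}=M_{23}=-M_{24}=M_{31}=M_{41}=\theta,\qquad M_{13}=-M_{14}=\frac{\omega^2+\tau}{\theta},$$

$$M_{2,4+j}=\frac{\sqrt\eta\,a_j}{\theta},\qquad M_{4,4+j}=\frac{\sqrt\eta\,\theta c_j}{\omega^2},\qquad M_{4+j,2}=\sqrt\eta\,\theta,$$

and all other entries are zero. Only neuron $4$ is inhibitory. Since $\tau<\omega^2=\theta^3$,

$$\|M\|_F^2\le2+5\theta^2+8\theta^4+O(\eta).$$

Choosing $\omega$ small at the outset and $\eta$ small at the end, we can make $\|M\|_F^2$ as close to $2$ as we wish.

*The Dale network.* Apply Lemma 5.2 with $k=2$, $N_1+N_2=n-10$, and $|N_1-N_2|\le1$. Then

$$\frac1{N_1-1}+\frac1{N_2-1}\le\frac4{n-13}<\frac4{n-14}.$$

We get a Dale network on $n$ neurons with one inhibitory neuron, the required norm, and a folded box. Lemma 5.1 gives the horseshoe. The nonzero signs of the weights, the positivity of $b$, the Ground Assumption, the norm bound and the folded box all persist under small perturbations. ∎

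### 5.3. Proof of Theorem 3.4

Call a set $\sigma\subset[n]$ *negative* if $\det(I-W)_\sigma<0$. The upper bound follows from two lemmas.

**Lemma 5.5.** *If $\|W\|_F^2<2$, the number of fixed points is at most one more than twice the number of negative sets.*

*Proof.* By the singular value decomposition, $W=W'+ad^T$ with $\|W'\|_2\le\|W\|_F/\sqrt2<1$. For $t\in\mathbb R$, the contraction principle gives a unique solution $x(t)$ of

$$x=[W'x+ta+b]_+,$$

and it is continuous in $t$. Fixed points of (1) correspond bijectively to zeros of $G(t)=t-d^Tx(t)$.

The set $I_\sigma$ of those $t$ for which $x(t)$ has support $\sigma$ is given by affine inequalities in $t$, so it is an interval. On it, $G$ is affine with slope

$$1-d_\sigma^T(I-W')_\sigma^{-1}a_\sigma=\frac{\det(I-W)_\sigma}{\det(I-W')_\sigma}.$$

The denominator is positive because $\|W'\|_2<1$. The numerator is nonzero by the Ground Assumption.

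Consequently, each gap between consecutive zeros of $G$ meets some $I_\sigma$ with $\sigma$ negative. Each $I_\sigma$ contains at most one zero, so it meets at most two gaps. ∎

**Lemma 5.6.** *If $N\ge3$ and $\|W\|_F^2\le N/(N-1)$, there are at most $eN^22^{n-N}$ negative sets.*

*Proof.* If $\sigma$ is negative, then $W_\sigma$ has a real eigenvalue greater than $1$. So there is a real unit vector $u$ supported in $\sigma$ with $u^TWu>1$. We may assume that some negative set exists. Fix its vector $u$, and put $p_i=u_i^2$.

Since $W$ has zero diagonal, the Cauchy–Schwarz inequality gives

$$1<\langle W,\,uu^T-\operatorname{diag}(p)\rangle\le\|W\|_F\Big(1-\sum_ip_i^2\Big)^{1/2}.$$

Hence $\sum_ip_i^2<1/N$. If $\sigma$ is any negative set, with vector $u'$, then

$$2<\langle W,\,uu^T+u'u'^T\rangle\le\|W\|_F\big(2+2(u\cdot u')^2\big)^{1/2}.$$

Thus $\sum_{i\in\sigma}p_i\ge(u\cdot u')^2>1-2/N$, that is, $\sum_{i\notin\sigma}p_i<2/N$. For any $\lambda>0$, the number of negative sets is therefore at most

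$$\sum_{\sigma\subset[n]}\exp\Big(\frac{2\lambda}N-\lambda\sum_{i\notin\sigma}p_i\Big)=2^ne^{2\lambda/N}\prod_i\frac{1+e^{-\lambda p_i}}2. \tag{9}$$

Write

$$-\log\frac{1+e^{-x}}2=x\psi(x),\qquad\psi(x)=\int_0^1\frac{dr}{1+e^{rx}}.$$

The function $\psi$ is decreasing and convex on $[0,\infty)$. Since $\sum_ip_i=1$, Jensen's inequality gives

$$\sum_i\lambda p_i\,\psi(\lambda p_i)\ge\lambda\,\psi\Big(\lambda\sum_ip_i^2\Big)\ge\lambda\,\psi(\lambda/N).$$

So the product in (9) is at most $\big((1+e^{-\lambda/N})/2\big)^N$. With $\lambda=N\log N$, the bound (9) is at most $2^{n-N}N^2(1+1/N)^N\le eN^22^{n-N}$. ∎

*Proof of Theorem 3.4.* By the two lemmas, there are at most $1+2eN^22^{n-N}\le6N^22^{n-N}$ fixed points. This proves part 1.

For part 2 we use the iterated tent map, as in the depth separation theorem for feedforward networks [15]. Put $m=n-N-2$. Define affine functions of $(z,r_1,\dots,r_m)$ by

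$$t_1=z-2,\qquad t_{j+1}=1+2t_j-4r_j,$$

and consider the system

$$\dot z=-z+[z+\delta\,t_{m+1}]_+,\qquad \dot r_j=-r_j+[t_j]_+\quad(1\le j\le m).$$

In each $t_j$, the coefficient of $z$ is positive and the coefficients of $r_1,\dots,r_{j-1}$ are negative. So this is a circuit in which $z$ is excitatory and the $r_j$ are inhibitory. Add one isolated inhibitory neuron with input $1$, which will be the distinguished neuron of Lemma 5.2.

On the curve where $r_j=[t_j]_+$ for all $j$, we have $t_{j+1}=1-2|t_j|$. Hence $t_{m+1}$, as a function of $z\in[1,3]$, has $2^m$ linear branches onto $[-1,1]$. It has $2^{m-1}$ zeros of slope $-2^m$, and none of $t_1,\dots,t_m$ vanishes at them. These zeros give fixed points for every $\delta$.

At $\delta=0$, the Jacobian at such a point is triangular with diagonal $(0,-1,\dots,-1)$. Its left null vector is the $z$-coordinate, and its right null vector is tangent to the curve above. The simple eigenvalue $0$ therefore moves to $-2^m\delta+O(\delta^2)$. For small $\delta>0$ we obtain $2^{m-1}$ regular sinks.

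Now rescale $r_j$ to $\theta^jr_j$. All weights onto the neurons $r_j$ become $O(\theta)$. The weights from them onto $z$ become $O(\delta\theta^{-m})$, and the self-connection of $z$ is $1+2^m\delta$. Taking $\theta$ small and then $\delta$ small makes $\|M\|_F^2$ arbitrarily close to $1$.

Apply Lemma 5.2 with $k=1$ and $N_1=N+1$. It gives a Dale network on $(N+1)+m+1=n$ neurons with $2^{m-1}=2^{n-N-3}$ regular sinks. Its squared norm can be made arbitrarily close to $1+1/N$, which is less than $1+1/(N-1)$. ∎

## Appendix A. Convergence of threshold-linear dynamics

Here we prove Proposition 3.1. Let $D$ be diagonal with entries in $[0,1]$, and let $\Pi$ be an orthogonal projection of rank $k$. Since $DW$ has zero trace,

$$\operatorname{tr}(\Pi DW)=\operatorname{tr}\Big(\big(\Pi-\tfrac knI\big)DW\Big)\le\sqrt{\frac{k(n-k)}n}\;\|W\|_F. \tag{10}$$

The right side is less than $k$ exactly when $\|W\|_F^2<kn/(n-k)$.

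**Part 1.** The difference of two solutions satisfies $\dot\xi=-\xi+D(t)W\xi$, with $D(t)$ as above. By (10) with $k=1$, it decays at a uniform exponential rate. The commuting contractions $\phi_t$, $t>0$, have a unique common fixed point, which attracts all trajectories exponentially.

**Part 2.** Write the right side of (10), for $k=2$, as $2-\gamma$ with $\gamma>0$. We claim that every $C^1$ map $H$ from a rectangle $Q$ to $\mathbb R^n$ satisfies

$$\Big|\int_{\phi_t\circ H|_{\partial Q}}F\cdot dx\Big|\le2\|W\|_F\,e^{-\gamma t}\int_Q|\partial_1H\wedge\partial_2H|,\qquad t\ge0. \tag{11}$$

First replace $[\,\cdot\,]_+$ by a mollification. The Jacobian is then $J=-I+DW$. The area spanned by two solutions of the variational equation has logarithmic derivative $\operatorname{tr}(\Pi J)\le-\gamma$, where $\Pi$ projects onto their span. Also $\|J-J^T\|_2\le2\|W\|_F$. So Stokes' theorem gives (11) for the mollified field.

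As the mollification is removed, the fields and the boundary curves converge uniformly, and the curves have bounded Lipschitz constants. The line integrals therefore converge, which proves (11).

Now let $x(s)$, $s\ge0$, be a bounded trajectory. There are finitely many fixed points. Choose smooth functions $\chi_a$, one for each fixed point $a$, with values in $[0,1]$, disjoint compact supports, and $\chi_a=1$ near $a$. Put $\pi(x)=\sum_a\chi_a(x)\,a$. On every compact set,

$$|x-\pi(x)|\le C|F(x)|. \tag{12}$$

Away from the fixed points this follows from compactness. Near a fixed point $a$, the map $\xi\mapsto F(a+\xi)$ is continuous and positively homogeneous, and it vanishes only at $\xi=0$. Hence $|F(a+\xi)|\ge c|\xi|$ there.

Put $\mathcal I(T)=\int_0^T|F(x(s))|^2ds$. Apply (11) on $[0,T]\times[0,1]$ to the two maps

$$H_0(s,r)=r\,\pi(x(s)),\qquad H_1(s,r)=(1-r)\,\pi(x(s))+r\,x(s).$$

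The map $H_0$ has zero area, because it locally takes values in a line. By (12), the area of $H_1$ is at most $C\,\mathcal I(T)$.

In the sum of the two boundary integrals, the contributions of the curve $\phi_t\circ\pi\circ x$ cancel. The side $r=1$ of $H_1$ contributes $\mathcal I(T+t)-\mathcal I(t)$, up to orientation. The remaining sides are a point and the $\phi_t$-images of four segments in a fixed ball. Their contribution is bounded by a constant $C_t$ independent of $T$. Thus

$$\mathcal I(T)\le\mathcal I(T+t)\le\mathcal I(t)+C_t+C'e^{-\gamma t}\,\mathcal I(T),$$

with $C'$ independent of $t$ and $T$.

Fixing $t$ with $C'e^{-\gamma t}\le1/2$ shows that $\mathcal I$ is bounded. Since $F(x(s))$ is Lipschitz in $s$, it tends to zero. The limit set of the trajectory is therefore a nonempty connected subset of the finite set of fixed points, and so it is a single point. ∎
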